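# Nasty Sample Noise versus Nasty Classification Noise in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty, Eiron and Kushilevitz defined two adversaries for distribution-free PAC learning. Each inspects the sample and corrupts about an $\eta$ fraction of it. One replaces whole examples (*nasty sample noise*, NSN), and the other changes only labels (*nasty classification noise*, NCN). With unlimited time the best accuracy is $2\eta$ against either, and they asked whether the models can be separated. We determine how the two compare for polynomial-time learners. Let $R_{\rm NSN}$ and $R_{\rm NCN}$ be the best factors $K$ for which one efficient algorithm learns a given class to accuracy $K\eta+\Delta$ at all rates $\eta$. We prove that every non-trivial class satisfies
$$R_{\rm NSN}-1\ \le\ R_{\rm NCN}\ \le\ \max\{2,\ R_{\rm NSN}-\tfrac12\}.$$
Thus sample noise is strictly harder for *every* class with $2<R_{\rm NSN}<\infty$. If one-way functions exist, these inequalities are the whole answer: every pair of values, both at least 2, that satisfies them is approached by some class.

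For classes closed under complement we find both factors exactly. If $\rho$ is the highest noise rate at which a noisy concept can be efficiently distinguished from random labels, then $R_{\rm NCN}=\max\{2,\frac1{2\rho}\}$ and $R_{\rm NSN}=\max\{2,\frac1{2\rho}+\frac12\}$. As an application, a consistency algorithm of VC-dimension $d$ yields the optimal accuracy $2\eta+\Delta$ in time $2^{O(d)}$ times a fixed polynomial.

## 1 Introduction

A learner in Valiant's PAC model [18] receives independent, correctly labeled examples from an unknown distribution. In the *nasty noise* model of Bshouty, Eiron and Kushilevitz [3], an adversary first reads the sample and corrupts about an $\eta$ fraction of it. The NSN adversary may replace the examples it chooses, while the NCN adversary may only relabel them. It is shown in [3] that no non-trivial class can be learned to accuracy below $2\eta$ in either model, and that exhaustive search attains $2\eta+\Delta$ in both. That paper leaves open the problem of separating the two models.

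For efficient algorithms, the question is what accuracy is lost when the points, and not only the labels, are untrusted. In this work we answer it in the setting of [3], where the distribution is arbitrary and the hypothesis is a boolean function. We measure a class by its *ratio* in each model. This is the best $K$ such that an efficient algorithm, which is not told $\eta$, achieves accuracy $K\eta+\Delta$.

We show three types of results. Sections 3 and 4 relate the ratios to a decision problem. The *threshold* $\rho(\mathcal C)$ of a class is the highest noise rate at which one can efficiently tell labels that are close to a concept from labels that are fair coins. Section 3 bounds the ratios from below in terms of the threshold, and these bounds hold even for an algorithm designed for a single known rate. Section 4 bounds them from above. It also shows that a test at noise rate $1/3$ suffices for the optimal accuracy $2\eta+\Delta$. For compositions of a fixed number of concepts, this extends the composition theorem of [3] from constant to logarithmic VC-dimension.

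The main result is in Section 5. It converts any NSN learner of ratio $K$ into an NCN learner of ratio $\max\{2,K-\frac12\}$. It uses no complexity assumption and no structure of the class. Hence the two ratios of a class can be equal only if both are 2 or both are infinite. For classes closed under complement, such as halfspaces, decision trees and the composition classes of [3], our bounds meet. Table 1 gives the resulting values.

| Threshold | Ratio under NCN | Ratio under NSN |
|---|---|---|
| $\rho\ge 1/3$ | $2$ | $2$ |
| $1/4\le\rho<1/3$ | $2$ | $\frac1{2\rho}+\frac12$ |
| $0<\rho<1/4$ | $\frac1{2\rho}$ | $\frac1{2\rho}+\frac12$ |
| $\rho=0$ | $\infty$ | $\infty$ |

Table 1: Polynomial-time ratios of a non-trivial class closed under complement

Finally, Section 6 shows that if one-way functions exist, then every pair of ratios allowed by Section 5 is approached by some class. For instance, there is a class that at rate $\eta=0.17$ is efficiently learnable to accuracy $0.35$ under NCN, but to no constant accuracy below $1/2$ under NSN.

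The closest earlier work is that of Blanc [1], who studies *randomized* hypotheses, continuing Cesa-Bianchi et al. [4]. He shows that their optimal error is $\eta$ under NCN and $3\eta/2$ under NSN, which separates the models information-theoretically for such hypotheses. His algorithms use an oracle for empirical risk minimization. For boolean hypotheses the information-theoretic optima coincide, so the gap studied here is computational. Our treatment of losses as linear functions, and our rounding step, follow ideas in [1]. Blanc, Huang, Malkin and Servedio [2] convert distribution-free learners for malicious noise into learners for NSN. They also separate those two models under a fixed distribution by hiding a pseudorandom function key in a list-decodable code, a device that we use as well. Klivans et al. [11, 12] extend guarantees for label noise to sample noise under specific distributions.

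Distinguishing noisy concepts from random labels was used for hardness of learning by Daniely, Linial and Shalev-Shwartz [5]. Vadhan [17] and Kothari and Livni [13] showed that such a test yields a weak learner. Feldman [7] boosts a weak learner that tolerates noise $\rho$ into an agnostic learner with approximation factor $1/(2\rho)$. Our algorithm in Section 4 uses his balancing step, which also appears in [10]. These results measure error against the *observed labels*. The nasty models measure it against the *hidden target*, which the learner cannot check, and Sections 3 and 5 must overcome this difference.

## 2 Preliminaries

The instance space $\mathcal X_n$ consists of strings of length polynomial in $n$. A class $\mathcal C$ specifies for each $n$ a set $\mathcal C_n$ of concepts $c:\mathcal X_n\to\{\pm1\}$. Hypotheses are circuits, and we usually omit $n$. A class is *non-trivial* if some $\mathcal C_n$ has two concepts that agree at one point and differ at another. It is *closed under complement* if $c\in\mathcal C$ implies $-c\in\mathcal C$. We ignore the exponentially small errors made in sampling rational probabilities with fair coins.

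### 2.1 The Two Nasty Models

A sample $S_g$ of $N$ points is drawn from a distribution $D$ and labeled by a target $c\in\mathcal C$. An adversary who knows $S_g$, $D$ and $c$ chooses $E$ of the examples, where the marginal distribution of $E$ is binomial with parameters $N$ and $\eta$. Under NSN it resets the chosen examples arbitrarily, and under NCN it resets only their labels. It may leave a chosen example as it was. The learner receives the resulting sample $S$. It has *accuracy* $\epsilon$ and *confidence parameter* $\delta$ if, for all $D$, $c$ and adversaries, its boolean hypothesis $h$ satisfies $\Pr_D[h\ne c]\le\epsilon$ with probability at least $1-\delta$.

**Definition 1:** An algorithm *learns $\mathcal C$ with ratio $K$* if, given $n,\Delta,\delta$ but not $\eta$, it has accuracy $K\eta+\Delta$ and confidence parameter $\delta$ at every rate $\eta$. It is *efficient* if its running time is polynomial in $n$, $1/\Delta$ and $1/\delta$. We write $R_{\rm NSN}(\mathcal C)$ and $R_{\rm NCN}(\mathcal C)$ for the infimum of the ratios of efficient learners in the two models, with $\inf\emptyset=\infty$.

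The following theorem from [3] shows that both ratios of a non-trivial class are at least 2.

**Theorem 1:** For $0<\eta<1/2$, no algorithm learns a non-trivial class under NCN or NSN of rate $\eta$ with accuracy $\epsilon<2\eta$ and confidence parameter $\delta<1/2$.

For a distribution $P$ on labeled examples, the *noise* of $c$ under $P$ is $P[y\ne c(x)]$. If the noise is at most $\eta$, then independent draws from $P$ form a legal NCN sample of rate $\eta$. Indeed, the adversary chooses the examples that it has to flip, and chooses each other example independently with the probability that brings the total to $\eta$.

### 2.2 Tests and the Threshold

**Definition 2:** A *$\rho$-test* for $\mathcal C$ is an algorithm that receives independent examples from an arbitrary distribution $P$ and behaves as follows.

1. If some $c\in\mathcal C$ has noise at most $\rho$ under $P$, it accepts with probability at least $2/3$.
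2. If the label is uniform and independent of the point, it accepts with probability at most $1/3$.

The *threshold* $\rho(\mathcal C)$ is the supremum of the constants $\rho\in(0,1/2)$ that admit a polynomial-time $\rho$-test. It is 0 if there are none, and we read $1/0$ as $\infty$.

### 2.3 From the Sample to the Distribution

Fix a target $c$ and a function $h:\mathcal X\to[-1,1]$. For an example $(x,y)$, we always write
$$z=\mathbf 1[y\ne c(x)],\qquad s=y\,h(x).$$
For a multiset $T$ of examples, define
$$Z_T=\sum_T z,\qquad A_T(h)=\sum_T\frac{1-c(x)h(x)}2=\sum_T\Big(\frac{1-s}2+zs\Big),\qquad B_T(h)=\sum_T(1-z)\frac{1-s}2 .$$
For boolean $h$, the quantity $A_T$ counts all disagreements with the target, and $B_T$ counts those at correctly labeled examples.

A *compact procedure* receives $T,\xi,\delta$ and runs in time polynomial in $n,|T|,1/\xi,1/\delta$. It outputs a circuit $h$ whose size is polynomial in $n,1/\xi,1/\delta$, regardless of $|T|$. It *guarantees* an inequality if, for every $T$ and every $c\in\mathcal C$, the inequality holds with probability $1-O(\delta)$.

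**Lemma 1:** Suppose that a compact procedure outputs boolean functions.

1. If it guarantees $A_T(h)\le KZ_T+O(\xi)|T|$, then $\mathcal C$ is efficiently learnable with ratio $K$ under NCN.
2. If it guarantees $B_T(h)\le (K-1)Z_T+O(\xi)|T|$, where $K\geq1$, then $\mathcal C$ is efficiently learnable with ratio $K$ under NSN.

**Proof:** Let $b$ bound the description length of the output. Run the procedure on a sample $S$ of size $N=O((b+\log(1/\delta))/\xi^2)$. By Hoeffding's inequality and a union bound, the following holds with probability $1-\delta$: we have $E\le(\eta+\xi)N$, and every possible output has true error at most its error rate on $S_g$ plus $\xi$.

Clearly $Z_S\le E$. The number of mistakes of $h$ on $S_g$ equals $A_S(h)$ under NCN, and is at most $E+B_S(h)$ under NSN. In both cases the true error is at most $K\eta+O((K+1)\xi)$. Rescaling $\xi$ and $\delta$ finishes the proof. □

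**Lemma 2:** If $K\ge2$, then Lemma 1 also holds for procedures that output functions $h:\mathcal X\to[-1,1]$.

**Proof:** Call a point *heavy* if it occurs in $T$ more than $\delta\xi^2|T|$ times. Let $H$ give each heavy point its majority label. If this label is wrong, then at least half of the examples at that point have $z=1$. So on the heavy examples, $A\le2Z$ and $B\le Z$.

Run the procedure on the remaining examples to get $h$. Choose pairwise independent values $u(x)$, uniform on a dyadic grid in $[0,1)$ of spacing at most $\xi$. For $x$ not heavy, let $H(x)=1$ exactly when $u(x)<(1+h(x))/2$. Since $A$ and $B$ are affine in $h$, rounding changes their expectations on these examples by at most $\xi|T|$. Their variances are at most the sum of the squared multiplicities, which is at most $\delta\xi^2|T|^2$. By Chebyshev's inequality, $H$ has the required guarantee. There are at most $1/(\delta\xi^2)$ heavy points and $u$ has a short seed, so the new procedure is compact. □

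### 2.4 A Weight Function

Both of our general algorithms use the same weights. For $0<\beta\le1$ and $s\in[-1,1]$, let
$$w(s)=\frac{1-s}{1-(1-\beta)s},\qquad \ell(s)=\int_s^1w(u)\,du .$$
Let $\mathrm{clip}(s)$ be the point of $[-1,1]$ nearest to $s$.

**Claim 1:** We have $\ell\ge0$ and $\ell(0)\le1$. For all $s\in[-1,1]$ and all real $a$,
$$0\le w(s)\le1-\beta s, \tag{1}$$
$$w(s)\,\big(1-(1-\beta)s\big)=1-s, \tag{2}$$
$$\ell(\mathrm{clip}(s+a))\le\ell(s)-a\,w(s)+\frac{a^2}{2\beta}. \tag{3}$$

**Proof:** Equation (2) is the definition. Inequality (1) follows from $(1-\beta s)(1-(1-\beta)s)=1-s+\beta(1-\beta)s^2$, and it gives the bounds on $\ell$.

Extend $w$ to the real line by $w(s)=w(\mathrm{clip}(s))$, and extend $\ell$ by the same integral. On $[-1,1]$ we have $|w'(s)|=\beta/(1-(1-\beta)s)^2\le1/\beta$. Hence $\ell(s+a)$ is at most the right side of (3). Clipping does not increase $\ell$, since $\ell$ is non-increasing and vanishes on $[1,\infty)$. □

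## 3 Computational Lower Bound

In this section we turn learners into tests. We begin by showing that an NSN learner must keep an $\eta$ share of its error in reserve, because the adversary may have erased a point of weight $\eta$.

**Lemma 3:** Let $\mathcal A$ learn $\mathcal C$ under NSN of rate $\eta<1$, with accuracy $\epsilon>\eta$ and confidence parameter $\delta$. Let $c\in\mathcal C$ have noise at most $\eta$ under $P$. On independent examples from $P$, with probability at least $1-\delta/(\epsilon-\eta)$, the output $g$ of $\mathcal A$ satisfies
$$(1-\eta)\,P[\,g(x)\ne y\mid y=c(x)\,]\le\epsilon-\eta .$$

**Proof:** Let $P_1$ be $P$ conditioned on $y=c(x)$, and let $D_1$ be its marginal on points. Write $P=(1-\eta)P_1+\eta P_2$ for some distribution $P_2$. For a point $x_1$, let $D$ draw from $D_1$ with probability $1-\eta$, and return $x_1$ otherwise.

Given a sample from $D$, the adversary samples the component from which each example came, using the conditional distribution. It replaces the examples of the second component by draws from $P_2$. This is legal, and the learner sees independent draws from $P$, whatever $x_1$ is.

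Now draw $x_1$ from $D_1$, independently of $g$. If $g$ violates the stated inequality, then it errs on $x_1$ with probability greater than $\epsilon-\eta$. When it does, its error under $D$ exceeds $(\epsilon-\eta)+\eta=\epsilon$. So the probability of a violation, multiplied by $\epsilon-\eta$, is at most $\delta$. □

**Theorem 2:** Let $\mathcal C$ be non-trivial and let $K=1/(2\rho(\mathcal C))$. Fix $0<\eta<1/2$ and $\epsilon<1/2$. Suppose that an algorithm, which may depend on $\eta$ and $\epsilon$, learns $\mathcal C$ at rate $\eta$ with accuracy $\epsilon$, in time polynomial in $n$ and $1/\delta$.

1. If the model is NSN, then $\epsilon\ge K\eta$.
2. If the model is NCN and $\mathcal C$ is closed under complement, then $\epsilon\ge K\eta$.
3. If the model is NSN and $\mathcal C$ is closed under complement, then $\epsilon\ge(K+\frac12)\eta$.

In parts 2 and 3 the hypothesis need not be correlated with the observed labels, so measuring its error does not give a test. Instead, we test whether the learner's behavior changes when all the labels are negated.

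**Proof:** Suppose that the conclusion fails. Theorem 1 gives $\epsilon\ge2\eta$, and so $\rho(\mathcal C)<1/3$. Choose $\rho\in(\rho(\mathcal C),1/2)$ such that the conclusion still fails with $1/(2\rho)$ in place of $K$. We construct a polynomial-time $\rho$-test, which is a contradiction.

Let $a=\min\{1,\eta/\rho\}$. The constants shown to be positive below remain positive if $a$ is decreased slightly, so the test may use a rational value. For an example $e$, let $P_e$ draw from $P$ with probability $a$, and return $e$ otherwise. Suppose that $c$ has noise $\nu\le\rho$ under $P$, and that $e$ is labeled correctly by $c$. Then $c$ has noise $a\nu\le\eta$ under $P_e$. Let $g$ be the learner's output on examples from $P_e$.

In the NSN case, put $\epsilon'=(\epsilon-\eta)/(1-\eta)<1/2$. By Lemma 3, except with a probability that we can make an arbitrarily small constant,
$$P_e[\,g(x)\ne y=c(x)\,]\le\epsilon'(1-a\nu). \tag{4}$$

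*Part 1.* By (4), $P_e[g(x)\ne y]\le a\nu+\epsilon'(1-a\nu)\le\epsilon$. Hence $P[g(x)\ne y]\le\epsilon/a$, and $1/2-\epsilon/a$ is positive. The test fixes a point, tries both of its labels as $e$, and estimates the errors of the two hypotheses on fresh examples. When the labels are random, both errors are exactly $1/2$. So the two cases can be distinguished.

*Parts 2 and 3.* Let $D$ be the marginal of $P$, and take inner products in $L^2(D)$. We first find a function $f$ with $|f|\le1$ and a constant $\gamma>0$ such that $\langle g,f\rangle\ge\gamma$ whenever the learner succeeds.

In part 2, take $f=c$. Since $\Pr_D[g\neq c]\le\epsilon/a$, we may take $\gamma=1-2\epsilon/a>0$. In part 3, take $f(x)=c(x)P[y=c(x)\mid x]$. By (4),
$$\langle g,f\rangle=1-\nu-2P[\,g(x)\ne y=c(x)\,]\ \ge\ 1-\frac{2\epsilon'}a-(1-2\epsilon')\rho\ =:\ \gamma .$$
If $a=1$, then $\gamma=(1-2\epsilon')(1-\rho)$. If $a=\eta/\rho$, then $\gamma=1+\rho-2\rho\epsilon/\eta$. Both values are positive.

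For any $e$, correct or not, let $h_e(x)$ be the expectation of $g(x)$ over the run on $P_e$. A run that exceeds its time bound or gives no hypothesis is taken to output the constant 1. Make the failure probability at most $\gamma/4$. Then $\langle h_e,f\rangle\ge\gamma/2$ for correct $e$. Thus, for $e$ drawn from $P$, the variable $U=\langle h_e,f\rangle\in[-1,1]$ is at least $\gamma/2$ with probability at least $1-\rho$.

Let $P^-$ be $P$ with its labels negated. Define $h^-_e$ and $U^-$ using $P^-$ in place of $P$, but with the same $f$. Since $-c\in\mathcal C$, the same argument shows that $U^-\le-\gamma/2$ with probability at least $1-\rho$.

Let $\zeta=1/2-\rho$. By the Weierstrass theorem, there is a polynomial $p$ with $|p|\le1$ on $[-1,1]$ that is at least $1-\zeta$ on $[\gamma/2,1]$ and at most $-1+\zeta$ on $[-1,-\gamma/2]$. Then $\mathbb E\,p(U)\ge\zeta$ and $\mathbb E\,p(U^-)\le-\zeta$. It follows that some $1\le r\le\deg p$ satisfies
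$$|\mathbb E\,U^r-\mathbb E\,(U^-)^r|\ge\tau ,$$
where $\tau>0$ depends only on $p$ and $\zeta$. Define
$$G_r(x_1,\dots,x_r)=\mathbb E_{e\sim P}\prod_{j=1}^rh_e(x_j),$$
and define $G_r^-$ likewise from $P^-$. Then $\mathbb E\,U^r=\langle G_r,f^{\otimes r}\rangle$ in $L^2(D^r)$, and similarly for $U^-$. By Cauchy–Schwarz, $\|G_r-G_r^-\|^2\ge\tau^2$. When the labels are random, on the other hand, $P=P^-$, and this norm is zero for every $r$.

It remains to estimate the norm. Draw $x_1,\dots,x_r$ from $D$. Draw $e$ from $P$, run the learner independently $r$ times on $P_e$, and let $V=\prod_jg_j(x_j)$. Obtain $V^-$ from $P^-$ in the same way. With two independent copies of each, at the same points, the product $(V_1-V_1^-)(V_2-V_2^-)$ lies in $[-4,4]$ and has mean $\|G_r-G_r^-\|^2$. A constant number of repetitions for each $r\le\deg p$ gives the test. □

## 4 Computational Upper Bound

In this section we turn a test into an NSN learner. The first step is the hybrid argument of [13, 17], which we include for completeness.

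**Lemma 4:** Suppose that a $\rho$-test uses $m$ examples and time $t$, including the time to read them. Let $Q$ be an explicitly given distribution on examples under which some concept has noise at most $\rho$. Then, with probability $1-\delta$, we can find a circuit $g:\mathcal X\to\{-1,0,1\}$ of size polynomial in $t$ with $\mathbb E_Q[y\,g(x)]\ge1/(3m)$. The time is polynomial in $t$, $\log(1/\delta)$ and the description length of $Q$.

**Proof:** Let $p_j$ be the acceptance probability on $m$ examples from $Q$, when all labels after the $j$-th are replaced by fair coins. Then $p_m-p_0\ge1/3$.

Choose $j\in\{1,\dots,m\}$ uniformly. Draw the test's coins and all examples but the $j$-th as in this experiment. Let $g(x)$ be the test's output (0 or 1) with $(x,1)$ in position $j$, minus its output with $(x,-1)$ there. Given $j$, the mean of $\mathbb E_Q[yg(x)]$ is $2(p_j-p_{j-1})$. Its overall mean is therefore at least $2/(3m)$. Since it is at most 1, it is at least $1/(3m)$ with probability at least $1/(3m)$. We can compute it exactly, so $O(m\log(1/\delta))$ attempts suffice. □

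Let $\rho$ be rational. Set $\beta=\rho$, $\tau=\xi/(3m)$ and $\alpha=\beta\tau$. Below, $\mathbb E$ denotes the average over the input $T$, and $w$ stands for $w(s)$.

**Algorithm TestBoost:** Start with $h\equiv0$ and repeat the following steps.

1. If $\mathbb E[ws]\le-\tau$, set $g=-h$ and go to step 4.
2. If $\mathbb E[w]<\xi$, output $h$.
3. Run the search of Lemma 4 on $T$ weighted by $w$. If it finds no suitable $g$, output $h$.
4. Replace $h$ by $\mathrm{clip}(h+\alpha g)$.

**Theorem 3:** If $\mathcal C$ has a $\rho$-test that runs in time $t\geq n$, then $\mathcal C$ can be learned under NSN with ratio $\max\{2,\frac1{2\rho}+\frac12\}$, in time polynomial in $t$, $1/\Delta$ and $1/\delta$.

**Proof:** Whenever step 4 is reached, $|g|\le1$ and $\mathbb E[w\,y\,g(x)]\ge\tau$. By (3), the step decreases $\mathbb E[\ell(s)]$ by at least $\beta\tau^2/2$. So there are at most $2/(\beta\tau^2)$ updates, and the procedure is compact, with $t$ in the role of $n$. We may assume that every search in step 3 whose premise holds is successful, at a total cost of $\delta$ in probability.

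Consider the output $h$ and a concept $c$. Either $\mathbb E[w]<\xi$, or $c$ has noise above $\rho$ on the weighted sample. In both cases $\mathbb E[wz]\ge\rho(\mathbb E[w]-\xi)$. Since step 1 did not apply, (2) gives
$$\mathbb E[w]=\mathbb E[1-s]+(1-\beta)\mathbb E[ws]\ge\mathbb E[1-s]-\xi .$$
Combining these bounds with (1), we get
$$\mathbb E[z]-\rho\,\mathbb E[zs]\ \ge\ \rho\,\big(\mathbb E[1-s]-2\xi\big).$$
Therefore
$$\frac{B_T(h)}{|T|}=\frac{\mathbb E[1-s]+\mathbb E[zs]-\mathbb E[z]}2\le\Big(\frac1{2\rho}-\frac12\Big)\mathbb E[z]+\xi .$$
The theorem follows from Lemma 2. □

In particular, a $1/3$-test gives accuracy $2\eta+\Delta$, although the test does not depend on $\Delta$. We apply this in the setting of the composition theorem of [3]. A *consistency algorithm* for classes $\mathcal C\subseteq\mathcal H$ runs in polynomial time. It accepts labeled samples that are consistent with a member of $\mathcal C$, and rejects those that are consistent with no member of $\mathcal H$.

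**Corollary 4:** Suppose that $\mathcal C\subseteq\mathcal H$ have a consistency algorithm, and that $\mathcal H$ has VC-dimension $d\ge1$. For every fixed $k$, the boolean combinations of $k$ concepts from $\mathcal C$ can be learned under NSN with accuracy $2\eta+\Delta$, in time $2^{O(d)}\cdot\mathrm{poly}(n,1/\Delta,1/\delta)$.

**Proof:** Draw $m$ examples, and run the consistency algorithm on all $2^m$ labelings of their points. By Sauer's lemma it accepts at most $(em/d)^d$ of them. Form all boolean combinations of $k$ accepted labelings. Accept if one of these differs from the observed labels in at most $0.4m$ places.

If a combination has noise at most $1/3$, we reject with probability at most $e^{-2m/225}$. On random labels we accept with probability at most $2^{2^k}(em/d)^{dk}e^{-m/50}$. Both bounds are below $1/3$ when $m$ is a large enough multiple of $d$, depending on $k$. Now apply Theorem 3. □

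Minimizing disagreements by enumeration takes time $(d/\Delta)^{O(d)}$. The algorithm of [3] also has an exponent that grows with $d$, although for constant $d$ it is polynomial in $k$. Corollary 4 gives polynomial time for $d=O(\log n)$.

## 5 Comparison Theorem for the Two Models

We now prove the main result, which applies to every non-trivial class. Let $\mathcal A$ be an efficient NSN learner with rational ratio $K\ge2$. We use it to construct a more accurate NCN learner.

The idea is to perform gradient descent on a loss that counts only the correctly labeled examples. We cannot evaluate this loss, since we do not know which examples these are. Nevertheless, whenever the current hypothesis is far from the target, $\mathcal A$ supplies a direction in which the loss decreases. The decrease is bounded below by a linear function of the distance from the target. Hence the average of all the hypotheses must be close to the target.

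Set $\beta=1/(2(K-1))$, $\alpha=\beta\xi$ and $J=\lceil1/(\alpha\xi)\rceil$.

**Algorithm LabelLearn:**

1. Set $h_0\equiv0$.
2. For $j=0,\dots,J-1$:
   - Run $\mathcal A$ on independent draws from $T$ weighted by $w(yh_j(x))$, with $\Delta=\xi$ and confidence parameter $\delta\xi/J$. Let $g_j$ be its output. If all weights are zero, let $g_j\equiv1$.
   - Set $d_j=g_j-(1-\beta)h_j$ and $h_{j+1}=\mathrm{clip}(h_j+\alpha d_j)$.
3. Output $\bar h=\frac1J\sum_{j<J}h_j$.

**Theorem 5:** Every non-trivial class $\mathcal C$ satisfies
$$R_{\rm NSN}(\mathcal C)-1\ \le\ R_{\rm NCN}(\mathcal C)\ \le\ \max\{2,\ R_{\rm NSN}(\mathcal C)-\tfrac12\}.$$

**Proof:** The left inequality is a resampling argument. Run an NCN learner of ratio $K$, with $\Delta=\xi$, on independent uniform draws from $T$. These form an NCN sample of rate $Z_T/|T|$. So this is a compact procedure that guarantees $B_T(h)\le A_T(h)\le KZ_T+\xi|T|$. By Lemma 1, it yields ratio $K+1$ under NSN.

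For the right inequality we analyze LabelLearn. It is compact, because the size of each $g_j$ is bounded by the running time of $\mathcal A$. Fix the target $c$, and let $\mathbb E$ denote the average over $T$.

Consider round $j$, and write $s=yh_j(x)$ and $w=w(s)$. The target has noise $\nu=\mathbb E[wz]/\mathbb E[w]$ on the weighted sample. Since $\mathcal A$ works at every rate, we may apply Lemma 3 with $\eta=\nu$ and $\epsilon=K\nu+\xi$. Multiply its conclusion by $2\mathbb E[w]$, which is at most 4. With probability at least $1-\delta/J$, we get
$$\mathbb E\big[(1-z)\,w\,(1-yg_j(x))\big]\le2(K-1)\,\mathbb E[wz]+4\xi . \tag{5}$$
If $\mathbb E[w]=0$ or $\nu=1$, then (5) is trivial. Assume that (5) holds in all rounds.

By (2), we have $w\,y\,d_j(x)=(1-s)-w\,(1-yg_j(x))$. Using (5), then (1), and then $2(K-1)\beta=1$, we obtain
$$
\begin{aligned}
\mathbb E[(1-z)\,w\,y\,d_j(x)]
&\ge\mathbb E[(1-z)(1-s)]-2(K-1)\,\mathbb E[(1-\beta s)z]-4\xi\\
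&=\mathbb E[1-s+2zs]-(2K-1)\,\mathbb E[z]-4\xi\\
&=2e_j-4\xi ,
\end{aligned}
$$
where
$$e_j=\frac{A_T(h_j)-(K-\frac12)Z_T}{|T|}.$$

Let $\Phi_j=\mathbb E[(1-z)\,\ell(yh_j(x))]$. Since $|d_j|\le2$, inequality (3) gives
$$\Phi_{j+1}\le\Phi_j-2\alpha e_j+4\alpha\xi+2\alpha^2/\beta .$$
We have $\Phi_0\le1$ and $\Phi_J\ge0$. Summing over the rounds therefore gives
$$\frac1J\sum_{j<J}e_j\le\frac1{2\alpha J}+2\xi+\frac\alpha\beta\le4\xi .$$
As $A_T$ is affine, this says that $A_T(\bar h)\le(K-\frac12)Z_T+4\xi|T|$. By Lemma 2, ratio $\max\{2,K-\frac12\}$ is attainable under NCN. Letting $K$ decrease to $R_{\rm NSN}(\mathcal C)$ completes the proof. □

**Corollary 6:** Let $\mathcal C$ be non-trivial and closed under complement, and let $\rho=\rho(\mathcal C)$. Then
$$R_{\rm NCN}(\mathcal C)=\max\Big\{2,\frac1{2\rho}\Big\},\qquad R_{\rm NSN}(\mathcal C)=\max\Big\{2,\frac1{2\rho}+\frac12\Big\}.$$
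Moreover, let $R$ be the ratio in either model and fix $0<\eta<1/2$. No efficient algorithm in that model has a constant accuracy below $\min\{1/2,R\eta\}$ at rate $\eta$, even if it is designed for that rate alone.

**Proof:** The upper bound for NSN is Theorem 3. The upper bound for NCN then follows from Theorem 5. The last statement follows from Theorems 1 and 2. Applied with small $\eta$ and $\Delta$, it gives the lower bounds on the ratios. □

## 6 Tightness of the Comparison Theorem

In this section we show that Theorem 5 cannot be improved if one-way functions exist.

Each concept that we construct has a secret, which *marks* a $\theta$ fraction of a large set of points. The concept is pseudorandom on the marked points and negative elsewhere. Any large set in which noticeably more than a $\theta$ fraction is marked reveals the secret. To keep it hidden, the adversary must mix unmarked points into the positive examples until only about a $\theta$ fraction of them are marked. This fixes the cost of an attack.

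### 6.1 Tools

We use the following known results.

**Claim 2:** [8, 9, 14] If one-way functions exist, there is a pseudorandom function family $F_k:\{0,1\}^n\to\{\pm1\}$, with $k\in\{0,1\}^n$. There is also a polynomial-time commitment $\mathrm{Com}_\pi(k;r)$ with a public random string $\pi$. For all but a negligible fraction of the $\pi$, no string is a commitment to two different keys. Commitments to any two given keys are computationally indistinguishable.

**Claim 3:** [19] One can efficiently sample a system of affine equations over $\mathrm{GF}(2)$ in $q$ variables such that, for every nonempty $W\subseteq\{0,1\}^q$, exactly one member of $W$ satisfies the system with probability at least $1/(8q)$.

**Claim 4:** [16] For all $q$ and $\zeta>0$ there is a code $\mathrm{Enc}:\{0,1\}^q\to\{\pm1\}^L$, with $q\le L\le\mathrm{poly}(q,1/\zeta)$. In time $\mathrm{poly}(q,1/\zeta)$ one can encode a message, and one can list all messages whose codewords agree with a given word in at least $(1/2+\zeta)L$ places.

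**Claim 5:** [6] For every $\gamma>0$ there is a constant $r_0$ such that the $\{0,1\}$-indicator $f$ of any halfspace on $\{\pm1\}^L$ has a polynomial $p\ge f$ of degree at most $r_0$ with $\mathbb E[p-f]\le\gamma$ under the uniform distribution.

**Claim 6:** [15, Chapter 9] Under the uniform distribution on $\{\pm1\}^L$, a polynomial $p$ of degree at most $r$ satisfies $\|p\|_2\le e^r\|p\|_1$, and $\|p\|_b\le b^{r/2}\|p\|_2$ for every $b\ge2$.

### 6.2 Recovering a Secret from Marked Points

**Lemma 5:** Fix rationals $\theta,\gamma>0$ with $\theta'=\theta+3\gamma<1$, and a polynomial $q=q(n)\ge n$. There are a polynomial $M$, an efficiently samplable string $\varphi$, and a polynomial-time predicate "$\sigma$ marks $i$ under $\varphi$", for $\sigma\in\{0,1\}^q$ and $i\in\{0,1\}^n$, with the following properties for large $n$.

1. For fixed $\sigma$ and random $\varphi$, the indices are marked pairwise independently, each with probability $\theta+o(1)$.
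2. All but a negligible fraction of the $\varphi$ are *good*, in the following sense. Let $I$ be any multiset of indices in which none has relative frequency above $1/M$. Let $\sigma$ be any string that marks at least a $\theta'$ fraction of $I$. Then a decoder, given $\varphi$ and $I$, outputs a list containing $\sigma$ with probability $1-\delta$. Its time is polynomial in $n$, $|I|$ and $\log(1/\delta)$.

**Proof:** Take $r_0$ from Claim 5, and set
$$\gamma_0=\frac{\gamma}{r_0e^{r_0}},\qquad\Gamma=4(2n)^{r_0/2}+2,\qquad\lambda=\frac{\gamma_0}{8\sqrt{r_0}\,\Gamma}.$$
Take the code of Claim 4 with $\zeta=\lambda^2/8$. For $x\in\{\pm1\}^L$, let $\Psi(x)\in\mathbb R^V$ be the vector of all monomials $x_J=\prod_{j\in J}x_j$ with $1\le|J|\le r_0$. Let $M=\lceil V^{3/2}\rceil$.

Let $\varphi$ describe a $V$-wise independent function from $\{0,1\}^n$ to $\{\pm1\}^L$, such as a random polynomial of degree less than $V$ over $\mathrm{GF}(2^L)$. Choose $t$ so that a sum of $L$ random signs is at least $t$ with probability $\theta+o(1)$. We say that $\sigma$ marks $i$ if $\langle\mathrm{Enc}(\sigma),\varphi(i)\rangle\ge t$. Property 1 is immediate.

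*The moments of every admissible $I$ are small.* Fix a unit vector $a\in\mathbb R^V$. By Claim 6 with $b=2n$ and Markov's inequality, $|\langle a,\Psi(x)\rangle|>2(2n)^{r_0/2}$ holds for at most a $2^{-2n}$ fraction of the $x$. By $V$-wise independence, it holds at $x=\varphi(i)$ for $V$ or more indices with probability at most $2^{nV}2^{-2nV}$.

Take a union bound over a $1/2$-net of the unit sphere, of size at most $5^V$. Except with probability $(5\cdot2^{-n})^V$, every net vector has fewer than $V$ such indices. Fix such a $\varphi$; we show that it is good. Since $\|\Psi(x)\|=\sqrt V$, these indices contribute at most $V\sqrt V/M\le1$ to an average over $I$. Hence the vector $\mu=\mathbb E_{i\in I}\Psi(\varphi(i))$ has inner product at most $\Gamma/2$ with every net vector. This gives $\|\mu\|\le\Gamma$.

*Some moment is correlated with the codeword.* Let $v=\mathrm{Enc}(\sigma)$. Take $p$ from Claim 5 for the halfspace $\sum_jx_j\ge t$. Averaging over permutations of the variables, we may assume that
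$$p(x)=\sum_{r=0}^{r_0}a_r\binom Lr^{-1/2}\sum_{|J|=r}x_J .$$
We have $p\ge0$ and $a_0\le\theta+2\gamma<1$. So Claim 6 gives $|a_r|\le\|p\|_2\le e^{r_0}$. Evaluate $p$ at the coordinatewise product of $v$ and $\varphi(i)$. The average over $I$ is at least the marked fraction, and hence at least $a_0+\gamma$. Therefore some $1\le r\le r_0$ satisfies
$$\Big|\sum_{|J|=r}\mu_Jv_J\Big|\ge\gamma_0\binom Lr^{1/2}.$$

Let $Y$ be the matrix with a row for each $j\le L$ and a column for each set $J'$ of size $r-1$. Its entry is $\mu_{J'\cup\{j\}}$ if $j\notin J'$, and 0 otherwise. Its Frobenius norm is at most $\sqrt{r_0}\,\Gamma$. The inner product of $Y^\top v$ with the vector $(v_{J'})_{J'}$ is $r\sum_{|J|=r}\mu_Jv_J$. So
$$\|Y^\top v\|\ge r\gamma_0\binom Lr^{1/2}\binom L{r-1}^{-1/2}=\gamma_0\sqrt{r(L-r+1)}\ge\gamma_0\sqrt L .$$

*Decoding.* Let $u=Y\omega$, where $\omega$ is a vector of random signs. By the Paley–Zygmund inequality and symmetry, $\langle u,v\rangle\ge\gamma_0\sqrt L/2$ with probability at least $3/32$. By Markov's inequality, $\|u\|>4\sqrt{r_0}\,\Gamma$ with probability at most $1/16$. Rescale $u$ so that $\mathbb E_j[u_j^2]=1$. Then $\mathbb E_j[u_jv_j]\ge\lambda$ with probability at least $1/32$.

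Suppose that this happens, and let $\vartheta$ be uniform in $[-2/\lambda,2/\lambda]$. The mean of $\mathrm{sign}(u_j-\vartheta)$ is $\mathrm{clip}(\lambda u_j/2)$, which differs from $\lambda u_j/2$ by at most $\lambda^2u_j^2/4$. So for some $\vartheta$, the word with entries $\mathrm{sign}(u_j-\vartheta)$ has correlation at least $\lambda^2/4$ with $v$. That is, it agrees with $v$ in at least $(1/2+\zeta)L$ places.

There are at most $L+1$ such words. The decoder list-decodes all of them, for each $r\le r_0$ and for $O(\log(1/\delta))$ choices of $\omega$. □

### 6.3 The Separating Classes

Let $q$ be the length of a pair $\sigma=(k,r)$ in Claim 2. A *tag* $\tau$ consists of a string $\pi$, a string $\mathrm{com}$, a system of equations as in Claim 3, and a string $\varphi$ as in Lemma 5. An *opening* of $\tau$ is a pair $\sigma=(k,r)$ that satisfies the equations and has $\mathrm{Com}_\pi(k;r)=\mathrm{com}$. An opening can be verified efficiently. A tag is *proper* if $\varphi$ is good and there is exactly one opening.

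The instances are pairs $(\tau,i)$ with $i\in\{0,1\}^n$. For an opening $\sigma=(k,r)$ of $\tau$, define
$$c_{\tau,\sigma}(\tau',i)=1\iff\tau'=\tau,\quad\sigma\text{ marks }i\text{ under }\varphi,\quad\text{and}\quad F_k(i)=1 .$$
The class $\mathcal C^{\theta,\gamma}$ contains the constant $-1$. For $n$ large enough for Lemma 5, it also contains the concepts of all proper tags. Every concept has a polynomial-size circuit.

**Algorithm OpenLearn:**

1. Call a point heavy if it occurs in $T$ more than $\xi|T|/M$ times. Give each heavy point its majority label, and group the remaining examples by tag.
2. For each group with at least $\xi|T|$ positive examples, run the decoder on the indices of those examples. Search its list for an opening $\sigma$ of the group's tag $\tau$.
3. If one is found, label the non-heavy points with tag $\tau$ by $c_{\tau,\sigma}$ or by the constant $-1$, whichever disagrees with fewer labels in the group.
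4. Label all other points $-1$.

**Lemma 6:** Suppose that $v=1/(1-\theta')\ge2$. Then $\mathcal C^{\theta,\gamma}$ is efficiently learnable with ratio $\max\{2,v-1\}$ under NCN, and with ratio $v$ under NSN.

**Proof:** The output $h$ is described by at most $M/\xi$ heavy points and $1/\xi$ opened tags, so the procedure is compact. Divide $T$ into blocks: one for each heavy point, and one for each group.

Call a block *exceptional* if it is the group of the target's tag and no opening was found. On any other block, $h$ either equals the target or was chosen as the better of two candidates, one of which is the target. This uses the fact that a proper tag has only one opening. On such a block $h$ disagrees with at most $Z$ labels, so $B\le Z$ and $A\le2Z$.

On the exceptional block, $h=-1$. Let $m_+$ be the number of its examples with $y=c(x)=1$. Let $Z_+$ and $Z_-$ count its wrong labels that are positive and negative, respectively. Then $B=m_+$ and $A=m_++Z_-$.

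If the decoder was not run, then $m_+<\xi|T|$. If it was run, then no index had relative frequency above $1/M$, and all $m_+$ of these examples were marked. So, except with probability $\delta$, its failure to find the opening implies $m_+<\theta'(m_++Z_+)$. In both cases,
$$m_+\le(v-1)Z_++\xi|T| .$$
Summing over the blocks gives $A_T(h)\le\max\{2,v-1\}Z_T+\xi|T|$ and $B_T(h)\le(v-1)Z_T+\xi|T|$. Now apply Lemma 1. □

**Lemma 7:** The class $\mathcal C^{\theta,\gamma}$ is non-trivial, and $\rho(\mathcal C^{\theta,\gamma})\le(1-\theta)/2$.

**Proof:** Fix $\rho$ with $(1-\theta)/2<\rho<1/2$. Choose $\pi$, $k$, $r$, the equations and $\varphi$ independently at random, and form a tag $\tau$ with $\mathrm{com}=\mathrm{Com}_\pi(k;r)$. Let $P$ be the distribution of $((\tau,i),F_k(i))$ for uniform $i$.

By Claim 3, $\tau$ has a unique opening $\sigma$ with probability at least $1/(8q)$. Outside events of negligible probability, this opening contains the key $k$, and $\varphi$ is good. Then $c_{\tau,\sigma}$ belongs to the class. Its noise under $P$ is the fraction of indices that are unmarked and have $F_k(i)=1$.

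By pseudorandomness, the fraction of indices with $F_k(i)=1$ is within any fixed constant of $1/2$, for all but a negligible fraction of the keys. The string $\varphi$ is independent of $k$ and $\sigma$. So, by pairwise independence and Chebyshev's inequality, the noise is at most $\rho$ except with negligible probability. Such a concept is not the constant $-1$, so the class is non-trivial.

Suppose that there is a polynomial-time $\rho$-test, and reduce its error to $2^{-n}$ by repetition. In the experiment above, it accepts with probability at least $1/(8q)$ minus a negligible amount. Replace $\mathrm{com}$ by a commitment to $0^n$, and then replace $F_k$ by a random function. By Claim 2, each change has a negligible effect on the acceptance probability. But now the labels are independent fair coins unless an index repeats, so the test accepts with negligible probability. This is a contradiction. □

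**Theorem 7:** Assume that one-way functions exist, and let $\gamma'>0$.

1. Let $u,v\ge2$ be real numbers with $v-1\le u\le\max\{2,v-\frac12\}$. There is a non-trivial class $\mathcal C$ of polynomial-size circuits with $|R_{\rm NCN}(\mathcal C)-u|\le\gamma'$ and $|R_{\rm NSN}(\mathcal C)-v|\le\gamma'$.
2. There is such a class that is efficiently learnable under NCN with the optimal accuracy $2\eta+\Delta$, while at every fixed rate $0<\eta<1/2$, no efficient algorithm learns it under NSN with a constant accuracy below $\min\{1/2,(3-\gamma')\eta\}$.

**Proof:** We may assume that $u$ and $v$ are rational. For small $\gamma$, let $\mathcal C^{(v)}=\mathcal C^{\theta,\gamma}$ with $\theta=1-1/v-3\gamma$. Lemma 7, part 1 of Theorem 2, and Lemma 6 give
$$\frac1{1/v+3\gamma}\le\frac1{2\rho(\mathcal C^{(v)})}\le R_{\rm NSN}(\mathcal C^{(v)})\le v . \tag{6}$$
Taking $v=3$, we obtain part 2 from (6), Lemma 6 and Theorem 2.

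By (6), Lemma 6 and Theorem 5, the pair $(R_{\rm NCN},R_{\rm NSN})$ of $\mathcal C^{(v)}$ tends to $(\max\{2,v-1\},v)$ as $\gamma\to0$. This proves part 1 when $u=2$.

For $u>2$, consider also the closure of $\mathcal C^{(u)}$ under complement. It has the same threshold as $\mathcal C^{(u)}$, since we can run an amplified test on both $P$ and $P^-$. By (6) and Corollary 6, its pair tends to $(u,u+\frac12)$. Interleave this class with $\mathcal C^{(v)}$, using one for the even indices $n$ and the other for the odd ones. Each ratio of the resulting class is the larger of the two corresponding ratios. So its pair tends to $(u,v)$. □

## 7 Conclusion

We have determined which pairs of polynomial-time ratios a concept class can have under the two nasty models, up to arbitrarily small error. The restrictions on the pair are unconditional, and one-way functions show that there are no others. For classes closed under complement, one decision problem determines both ratios. The optimal ratio 2 then corresponds to threshold at least $1/4$ under NCN and at least $1/3$ under NSN.

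Two questions remain. First, the right inequality of Theorem 5 uses a learner that works at all rates. For classes closed under complement, Corollary 6 shows that knowing the rate does not help, but for other classes we do not know the exact gap at a single known rate. Second, the classes of Section 6 are built from cryptographic objects. By Theorem 5, any natural class with $2<R_{\rm NSN}<\infty$ would separate the models as well, and it would be interesting to find one.
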